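\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\GL}{\mathrm{GL}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}

\title{Reversibility of the cokernel chain over a profinite local ring, by exchanging two columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lvov recently showed that, over a finite or profinite local ring, the cokernels of the $n\times(n+u)$ corners of an infinite Haar random matrix form a reversible Markov chain. We give a shorter, self-contained proof. Up to an exponentially small error in total variation, two consecutive cokernels are distributed as $\coker[B\mid x]$ and $\coker[B\mid y]$, where the matrix $B$ and the columns $x,y$ are independent and Haar random. The symmetry between $x$ and $y$ yields both the limiting distribution and detailed balance.
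\end{abstract}

\section{Introduction}

Let a random matrix grow by one row and one column at a time, and record its cokernel at each step. To be precise, let $H$ be an infinite matrix with independent Haar random entries in a finite or profinite local ring $R$, and let $H_{n,m}$ be its top-left $n\times m$ corner. Fix $u\in\Z$ and put
\[
X_n=\coker H_{n,n+u}=R^n/H_{n,n+u}R^{n+u},\qquad n\geq\max(0,-u).
\]
Cokernels are always taken up to isomorphism.

\paragraph{Finite fields}
When $R$ is a field, $X_n$ is determined by its dimension. The dimension is a birth-and-death chain, and this alone accounts for its reversibility. The transition probabilities can be found in \cite{XZ}.

\paragraph{The $p$-adic integers}
When $R=\Z_p$ and $u=0$, the $X_n$ are almost surely finite abelian $p$-groups, and the birth-and-death explanation is no longer available. Lvov \cite{Lvov24} proved that they nevertheless form a reversible Markov chain, by computing its transitions in terms of extensions and automorphism groups.

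\paragraph{The main result: profinite local rings}
The general case is \cite[Theorem 1]{Lvov26}. The purpose of this note is to prove it more simply. The proof also gives a rate of convergence, which we include in the statement. We write $\|\alpha-\beta\|=\sup_A|\alpha(A)-\beta(A)|$ for total variation distance.

\begin{theorem}\label{thm:main}
Let $R$ be a finite or profinite local ring whose residue field has $q$ elements, and let $u\in\Z$. Then $(X_n)$ is a time-homogeneous Markov chain. Its transition kernel $\Delta$ is reversible with respect to a probability measure $\mu$; that is,
\begin{equation}\label{eq:balance}
\int_A\Delta(G,A')\,\mu(dG)=\int_{A'}\Delta(G,A)\,\mu(dG)
\end{equation}
for all measurable sets of states $A,A'$. The law $\lambda_n$ of $X_n$ satisfies
\begin{equation}\label{eq:rate}
\|\lambda_n-\mu\|\leq\frac{q^{-n}}{q-1}.
\end{equation}
\end{theorem}

\begin{remark}
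We do not assume that $R$ is Noetherian. Detailed balance is written with integrals because there may be uncountably many states. For example, if $R=\Z_p[[T]]$ and $u=0$, the modules $R/(T-a)$ with $a\in p\Z_p$ are distinct states.
\end{remark}

\subsection{Approach}

Let $B=H_{n+1,n+u}$, the corner halfway between times $n$ and $n+1$. Then
\[
X_n=\coker[B\mid e],\qquad X_{n+1}=\coker[B\mid y],
\]
where $e$ is the last standard basis vector and $y$ is a Haar random column. With probability $1-q^{-n-1}$, a second Haar random column $x$ becomes $e$ after a change of basis. Replacing $e$ by $x$ therefore hardly alters the law of the pair $(X_n,X_{n+1})$, and it makes that law exactly symmetric.

We use this symmetry twice. On the marginals, it shows that the laws $\lambda_n$ form a Cauchy sequence, which produces $\mu$. On the joint law, it gives \eqref{eq:balance} in the limit.

\subsection{Outline}

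We fix conventions in \S\ref{sec:states} and prove the one algebraic lemma we need in \S\ref{sec:coker}. The Markov property is established in \S\ref{sec:markov}, and the rest of Theorem~\ref{thm:main} in \S\ref{sec:exchange}. The last two sections are not part of the proof: \S\ref{sec:relation} compares it with \cite{Lvov26}, and \S\ref{sec:comments} treats uniqueness of $\mu$ and recurrence.

\subsection{Previous work}

The closest work is \cite{Lvov26}, and we take two ideas from it. One is to obtain the Markov property from invariance under change of basis and under adjoining an identity block; \S\ref{sec:markov} is a condensed form of that argument. The other is that a Haar random column usually behaves like a basis vector, and that adjoining a basis vector deletes a row. Our contribution is the symmetric pair of \S\ref{sec:exchange}, and its use to get convergence and reversibility together.

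Resampling one coordinate is a standard way to build an exchangeable pair in Stein's method \cite{Stein}. For symmetric matrices over $\Z_p$, Lvov \cite[\S3]{LvovSym} describes a transition by two quotients of one module and interchanges them; the invariance of the edge weights is checked there by computation. Lemma~\ref{lem:algebra} is classical; compare \cite{Warfield}, \cite[Theorem 20.2]{Eisenbud} and \cite[\S3]{CH}.

Formulas for the cokernel distribution, under further hypotheses, are given in \cite[Theorem 3.1]{CH} and \cite[Lemma 6.7]{SW}. Over finite fields, estimates more precise than \eqref{eq:rate} are known \cite{FG,XZ}. None of these results is used below.

\section{The state space}\label{sec:states}

We take $R$ to be commutative.\footnote{This is only for notation. Sections \ref{sec:states}--\ref{sec:exchange} apply to a noncommutative $R$ if modules are right modules and $\mm G$ is read as $G\mm$.} Its maximal ideal $\mm$ contains every proper open ideal, so $\mm$ is open and $k=R/\mm$ is a finite field, of order $q$. Since $R$ is local, a square matrix that is invertible modulo $\mm$ is invertible.

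Give $R$ the $\sigma$-algebra generated by the cosets of open ideals, and give spaces of matrices the product $\sigma$-algebra. Sums and products of matrices are then measurable. A \emph{Haar random} matrix has independent entries, each distributed by the additive Haar probability measure. Its law is preserved by translations. It is also preserved by multiplication on either side by a fixed invertible matrix, because this is a continuous automorphism of the additive group.

\begin{definition}
The state space $S$ is the set of isomorphism classes of cokernels of $n\times(n+u)$ matrices over $R$, for all $n\geq\max(0,-u)$. A set $A\subseteq S$ is \emph{measurable} if, for each $n$, the $n\times(n+u)$ matrices with cokernel in $A$ form a measurable set.
\end{definition}

\section{Matrices with the same cokernel}\label{sec:coker}

\begin{lemma}\label{lem:algebra}
\leavevmode
\begin{itemize}
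\item[(a)] If $f,f'\colon R^n\to G$ are surjective homomorphisms of $R$-modules, then $f'=fg$ for some $g\in\GL_n(R)$.
\item[(b)] If two $n\times m$ matrices $M,M'$ have isomorphic cokernels, then $M'=gMh$ for some $g\in\GL_n(R)$ and $h\in\GL_m(R)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The induced surjections of vector spaces $k^n\to G/\mm G$ differ by an element of $\GL_n(k)$. Lift it to a matrix $g_0$ over $R$. Then $f'-fg_0$ takes values in $\mm G=f(\mm R^n)$, so it equals $fg_1$ for a matrix $g_1$ with entries in $\mm$. Take $g=g_0+g_1$, which is invertible modulo $\mm$.

(b) Choose surjections $f,f'$ from $R^n$ onto the common cokernel, with kernels $\im M$ and $\im M'$. By (a), $f=f'g$ with $g$ invertible, so $\im(gM)=\im M'$. Now apply (a) to the two surjections $gM,M'\colon R^m\to\im M'$.
\end{proof}

\section{The transition kernel and the Markov property}\label{sec:markov}

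For a fixed $n\times(n+u)$ matrix $M$, put
\[
M^+=\begin{bmatrix}M&v\\ w&c\end{bmatrix},
\]
where the column $v$, the row $w$ and the scalar $c$ are independent and Haar random.

\begin{lemma}\label{lem:kernel}
For fixed $u$, the law of $\coker M^+$ depends only on $\coker M$. In particular, it does not depend on $n$.
\end{lemma}

\begin{proof}
The law is unchanged if $M$ is replaced by $gMh$ with $g,h$ invertible, because
\[
\diag(g,1)\,M^+\diag(h,1)=\begin{bmatrix}gMh&gv\\ wh&c\end{bmatrix}
\]
and $(gv,wh,c)$ is distributed as $(v,w,c)$. It is also unchanged if $M$ is replaced by $\diag(M,1)$. Indeed, pivoting on the entry $1$ gives
\[
\coker\begin{bmatrix}M&0&v\\0&1&a\\ w&b&c\end{bmatrix}
=\coker\begin{bmatrix}M&v\\ w&c-ba\end{bmatrix},
\]
and for fixed $a,b$ the triple $(v,w,c-ba)$ is distributed as $(v,w,c)$. Given two matrices with the same $u$ and the same cokernel, use the second move repeatedly to make their sizes equal. By Lemma~\ref{lem:algebra}(b), they then differ by the first move.
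\end{proof}

\begin{definition}
For $G=\coker M\in S$ and measurable $A\subseteq S$, set
\[
\Delta(G,A)=\Prob(\coker M^+\in A).
\]
By Fubini's theorem this is measurable in $M$. Hence it is measurable in $G$, by the definition of the $\sigma$-algebra on $S$.
\end{definition}

\begin{corollary}\label{cor:markov}
$(X_n)$ is a Markov chain with transition kernel $\Delta$.
\end{corollary}

\begin{proof}
The entries added at time $n+1$ are independent of $H_{n,n+u}$. Therefore $\Prob(X_{n+1}\in A\mid H_{n,n+u})=\Delta(X_n,A)$, and $H_{n,n+u}$ determines $X_j$ for all $j\leq n$.
\end{proof}

\section{Exchanging two columns; the proof of Theorem~\ref{thm:main}}\label{sec:exchange}

Let $\nu_n$ be the law of $(X_n,X_{n+1})$. Call a measure on $S\times S$ \emph{symmetric} if it is invariant under interchanging the two coordinates.

\begin{lemma}\label{lem:exchange}
There is a symmetric probability measure $\sigma_n$ on $S\times S$, with both marginals equal to $\lambda_{n+1}$, such that $\|\nu_n-\sigma_n\|\leq q^{-n-1}$.
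\end{lemma}

\paragraph{Deducing Theorem~\ref{thm:main} from Lemma~\ref{lem:exchange}}
The Markov property is Corollary~\ref{cor:markov}. Comparing the first marginals of $\nu_n$ and $\sigma_n$ gives
\[
\|\lambda_n-\lambda_{n+1}\|\leq q^{-n-1}.
\]
Probability measures are complete in total variation, so $\lambda_n$ converges to a probability measure $\mu$. Summing the geometric series gives \eqref{eq:rate}. Since $0\leq\Delta\leq1$, it follows that
\[
\int_A\Delta(G,A')\,\mu(dG)
=\lim_{n\to\infty}\int_A\Delta(G,A')\,\lambda_n(dG)
=\lim_{n\to\infty}\nu_n(A\times A')
=\lim_{n\to\infty}\sigma_n(A\times A').
\]
The last expression is symmetric in $A$ and $A'$. This is \eqref{eq:balance}.\qed

\subsection{Proof of Lemma~\ref{lem:exchange}}

Write $H_{n+1,n+1+u}=[B\mid y]$, with $y$ the last column. Let $x\in R^{n+1}$ be a Haar random column independent of $H$, and define $\sigma_n$ to be the law of
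\begin{equation}\label{eq:pair}
\bigl(\coker[B\mid x],\ \coker[B\mid y]\bigr).
\end{equation}
Interchanging $x$ and $y$ shows that $\sigma_n$ is symmetric. The second coordinate is $X_{n+1}$, so both marginals are $\lambda_{n+1}$.

Let $e$ be the last standard basis vector of $R^{n+1}$. Taking the quotient by $e$ deletes the last row of $B$, so $\coker[B\mid e]=X_n$.

Now fix a value of $x$ outside $\mm R^{n+1}$. One of its coordinates is a unit, so row operations give $g\in\GL_{n+1}(R)$ with $gx=e$. Left multiplication by $g$ does not change cokernels, so the pair \eqref{eq:pair} equals
\[
\bigl(\coker[gB\mid e],\ \coker[gB\mid gy]\bigr).
\]
As $(gB,gy)$ is distributed as $(B,y)$, this pair has law exactly $\nu_n$. The remaining values of $x$, those in $\mm R^{n+1}$, have total probability $q^{-n-1}$. Integrating over $x$ gives $\|\nu_n-\sigma_n\|\leq q^{-n-1}$.\qed

\section{Relation with the proof in \cite{Lvov26}}\label{sec:relation}

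Our $\Delta$ and $\mu$ are the $\Delta_u$ and $\mu_u$ of \cite{Lvov26}. After the Markov property, the proof there has four further steps.
\begin{itemize}
\item[(A)] A rank computation over $k$ gives positive recurrence. The theory of recurrent chains then supplies a limiting measure for each $u$.
\item[(B)] Operators that add only rows or only columns are defined between the state spaces for different values of $u$.
\item[(C)] Haar random columns are compared with the columns of a Haar random element of $\GL_n(R)$. The law of the latter is found first for finite $R$, and then for profinite $R$.
\item[(D)] Conditioning on the cokernel and applying Bayes' rule shows that a chain on the union of two state spaces is reversible. This chain is then squared.
\end{itemize}
Section~\ref{sec:exchange} replaces all four steps. It needs no recurrence theory, no second value of $u$ and no measure on $\GL_n(R)$. The only probability it computes is that of a vector vanishing modulo $\mm$. It also never conditions on a state, so states of probability zero need no separate treatment. In the proof of the Markov property, Lemma~\ref{lem:algebra} takes the place of an appeal to the uniqueness of minimal free resolutions.

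The adjointness of the operators in (B) is an additional result of \cite{Lvov26}. It is not part of the main theorem, and we do not discuss it.

\section{Further comments}\label{sec:comments}

Taking $A'=S$ in \eqref{eq:balance} shows that $\mu$ is stationary. We did not need its uniqueness, which \cite{Lvov26} obtains in step (A), but this too has a direct proof.

\begin{proposition}
With $R$ and $u$ as in Theorem~\ref{thm:main}, let $G$ be the cokernel of an $n\times(n+u)$ matrix $M$. Then
\[
\|\Delta^t(G,\cdot)-\lambda_t\|\leq q^{n-t}\qquad\text{for all }t\geq n.
\]
Consequently the chain converges to $\mu$ from every initial state, and $\mu$ is its only stationary probability measure.
\end{proposition}

\begin{proof}
As in Corollary~\ref{cor:markov}, $\Delta^t(G,\cdot)$ is the law of the cokernel of
\[
\begin{bmatrix}M&V\\ W&C\end{bmatrix},
\]
where $V,W,C$ are independent and Haar random, and $C$ is $t\times t$. By a union bound over linear relations, the $n$ rows of $V$ are dependent modulo $\mm$ with probability at most $q^{n-t}$. Fix a $V$ whose rows are independent modulo $\mm$. It has an invertible $n\times n$ submatrix, so $[M\mid V]$ is surjective. By Lemma~\ref{lem:algebra}(a), $[M\mid V]h=[I_n\mid0]$ for some invertible $h$. The cokernel is then that of the last $t+u$ columns of the Haar random matrix $[W\mid C]h$, and so has law $\lambda_t$. This proves the bound.

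Convergence follows from \eqref{eq:rate}. If $\pi$ is a stationary probability measure, dominated convergence gives $\pi(A)=\int\Delta^t(G,A)\,\pi(dG)\to\mu(A)$.
\end{proof}

\begin{remark}
Positive recurrence can be recovered as well. An $n\times(n+u)$ matrix has cokernel $O=R^{\max(0,-u)}$ exactly when it has full rank modulo $\mm$. The usual count of full rank matrices gives $\mu(\{O\})=\prod_{i>|u|}(1-q^{-i})>0$. By Kac's lemma, the mean return time to $O$ is at most $1/\mu(\{O\})$.
\end{remark}

\end{document}
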